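# The exact worst-case rate of a distributed gradient algorithm for constrained optimization with an unconstrained agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Hong and Liu proposed a continuous-time primal–dual algorithm for agents with private costs and private inequality constraints, and left its convergence rate open. We determine its worst-case rate over all smooth convex problems with a KKT point, on any fixed connected undirected graph, when a prescribed nonempty proper set of agents has no constraints. If the initial distance to equilibrium and the initial residual are at most one, the worst KKT residual at time $t$ is asymptotic to $(N\kappa/(2et))^{1/4}$. Here $N$ is the number of agents and $\kappa$ is the value of a quadratic program in the cube of the graph Laplacian. The upper bound needs no strict convexity and is independent of the dimension and of all smoothness constants. The lower bound is attained by scalar linear programs, chosen according to $t$ and started from zero. No fixed linear time-invariant consensus protocol with integral action and zero-sum coupling improves the exponent. An upper bound of the same order is obtained for load sharing with convex generation costs.

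**Keywords:** Distributed optimization; Constrained optimization; Primal–dual dynamics; Lower bound; Load sharing

## 1. Introduction

In many networked optimization problems, each agent keeps both its cost and its constraints to itself. Yi, Hong and Liu [1] solved such problems by combining the multiplier dynamics of Arrow, Hurwicz and Uzawa [2] with the proportional–integral consensus of Wang and Elia [3]. They proved convergence when one local cost has a positive definite Hessian. They named the convergence rate and the communication mechanism as topics for further work.

Asymptotic convergence of projected primal–dual dynamics under strict convexity was studied in [4,5]. Exponential rates were later obtained for augmented dynamics under strong convexity and constraint qualifications [6,7], and for a distributed method under metric subregularity [8]. Semiglobal exponential stability of a discrete-time combination of [2] and [3] was shown in [9]. These rates depend on the conditioning of the individual problem. The classical guarantees for general convex problems concern averaged iterates [10], whereas a controller applies the current state.

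Without strict convexity, the current state may oscillate forever. Holding and Lestas [11] characterized the limiting oscillations, and [11–13] remove them by modifying the dynamics. To our knowledge, no rate for the current state of the algorithm of [1] was known to hold uniformly over merely convex problems.

Our starting point is the numerical example of [1], in which one of the five agents has no constraint. We call such an agent *free*. A free agent has no multiplier with which to follow an oscillation of the others. It has to be pulled along through the network, and this dissipates energy. We measure the effect exactly.

(i) For a fixed connected undirected graph and a fixed nonempty proper set of free agents, the worst-case residual over normalized convex problems satisfies
$$\Phi(t)\sim\Big(\frac{N\kappa}{2e\,t}\Big)^{1/4}\qquad (t\to\infty)$$
(Theorem 4.3). For one free agent on a regular unweighted graph, $\kappa$ depends only on the degree and on the number of triangles at that agent. With no free agent, the residual need not decay.

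(ii) The lower bound is attained by the constraint violation in scalar linear programs, and also in quadratic programs that satisfy the convexity and Slater assumptions of [1] (Theorem 3.2). The hard instance depends on the horizon. We do not claim that one instance is this slow at all times.

(iii) The exponent $1/4$ cannot be improved by any fixed linear time-invariant consensus protocol that has integral action and whose coupling terms sum to zero (Theorem 3.3).

The closest result in form is the exact rate of the proximal point method, found by Gu and Yang [14]. It has exponent $1/2$ and is also attained by a slow rotation. For linear semigroups, the link between weak damping at low frequencies and polynomial decay is well known [15]. Our upper bound must also cover nonlinear constraints and switching multipliers. We begin with the two Lyapunov functions used in [1,2,4]. We then attach spectral measures to a sequence of nearly worst trajectories, in the spirit of defect measures [16], and show that convexity forces these measures to obey the equations of a linear oscillator.

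Section 2 formulates the problem. Section 3 proves the lower bounds and Section 4 the matching upper bound. Section 5 treats load sharing, and Section 6 concludes.

*Notations.* The norm $|\cdot|$ is Euclidean, $\mathbf 1\in\mathbf R^N$ is the vector of ones, and $\mathrm i^2=-1$. An $N\times N$ matrix acts blockwise on $x=(x_1,\dots,x_N)\in\mathbf R^{mN}$. We write $\bar x=\frac1N\sum_i x_i$ and $|x|_L^2=\langle x,Lx\rangle$.

## 2. Problem formulation

Consider $N\ge2$ agents and the following problem.

**Problem 1.** Minimize $\sum_i f_i(y)$ over $y\in\mathbf R^m$ subject to $g_i(y)\le0$ for all $i$. The $f_i$ and the components of $g_i:\mathbf R^m\to\mathbf R^{J_i}$ are convex and twice continuously differentiable.

**Assumption 1.** The communication graph is undirected and connected, with positive edge weights. Its Laplacian $L$ has eigenvalues $0<\sigma_2\le\dots\le\sigma_N$ on $\mathbf 1^\perp$.

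**Assumption 2.** Problem 1 has a KKT point.

**Assumption 3.** A nonempty proper subset $F$ of the agents is given, and $J_i=0$ for $i\in F$. The other $J_i\ge0$ are arbitrary.

The algorithm of [1, Eq. (6)] is
$$\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\sum_j\lambda_{ij}\nabla g_{ij}(x_i)-(Lx)_i-(Lv)_i,\\
\dot v&=Lx,\qquad \dot\lambda_{ij}=[g_{ij}(x_i)]^+_{\lambda_{ij}}.
\end{aligned}\tag{1}$$
Here $[a]^+_b=0$ if $b=0$ and $a<0$, and $[a]_b^+=a$ otherwise. A state is a vector $z=(x,v,\lambda)$ with $\lambda\ge0$, and $\dot z$ denotes the right-hand side of (1). Equilibria $z^*$ exist by Assumptions 1 and 2. At each of them all agents hold the same optimal solution.

The vector $-\dot z$ is the least-norm value of a maximal monotone operator, namely the saddle operator of the Lagrangian plus the normal cone of $\{\lambda\ge0\}$. Hence each initial state gives a unique Lipschitz solution, whose right derivative satisfies (1) at every time [17, Theorem 3.1].

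The *residual* is $r(t)=|\dot z(t)|$. It bounds the stationarity error, the disagreement $|Lx|$, and the constraint violation
$$\operatorname{viol}(x)=\Big(\sum_{i,j}\max\{g_{ij}(x_i),0\}^2\Big)^{1/2}.$$
A trajectory is *normalized* if $r(0)\le1$ and $|z(0)-z^*|\le1$ for some equilibrium $z^*$. Every trajectory can be normalized, since (1) is preserved when $z$, $f_i$, $g_i$ are replaced by $z/R$, $f_i(R\,\cdot)/R^2$, $g_i(R\,\cdot)/R$. For fixed $L$ and $F$, define
$$\Phi(t)=\sup r(t),$$
where the supremum runs over all dimensions, all problems satisfying Assumptions 2 and 3, and all normalized trajectories.

The network enters the answer through
$$\kappa=\min\{w^TL^3w:\ \mathbf 1^Tw=1,\ w_i\le0\text{ for }i\notin F\}.\tag{2}$$

**Lemma 2.1.** *The minimum in (2) is attained at some $w$, and $\kappa>0$. The vectors $u=L^3w/\kappa$ and $k=\mathbf 1-u$ satisfy*
$$k\ge0,\qquad \mathbf 1^Tk=N,\qquad k_i=0\quad(i\in F).$$
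*If the graph is unweighted and $d$-regular and $F=\{j\}$, then $\kappa=d^3+3d^2-2\Delta_j$, where $\Delta_j$ counts the triangles containing $j$.*

**Proof.** The objective is coercive on $\{\mathbf 1^Tw=1\}$. It vanishes there only at $\mathbf 1/N$, which is infeasible. This proves the first statement.

Moving weight from any $i$ to any $j\in F$ preserves feasibility, so $(L^3w)_j\ge(L^3w)_i$. If $w_i\ne0$, a small reverse move is also feasible, so equality holds. Thus $\kappa=\sum_iw_i(L^3w)_i=(L^3w)_j$. Together with $\mathbf 1^TL=0$, this gives the properties of $k$.

In the regular case, expand $L^3=(dI-W)^3$, where $W$ is the adjacency matrix. For $i\neq j$,
$$(L^3)_{ij}\le3d^2\le d^3+3d^2-2\Delta_j=(L^3)_{jj}.$$
So the $j$th unit vector satisfies the optimality conditions of the convex program (2). □

Let $\ell_i(z)=f_i(x_i)+\lambda_i^Tg_i(x_i)$, and put
$$q_i=\dot x_i+(Lx)_i+(Lv)_i=-\nabla_{x_i}\ell_i(z).$$
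For two states $z,z'$, define
$$Q_i(z',z)=\ell_i(z')-\ell_i(z)+\langle q_i,x_i'-x_i\rangle-\langle\dot\lambda_i',\lambda_i'-\lambda_i\rangle .$$

**Lemma 2.2.** *We have $Q_i\ge0$ and*
$$\sum_i\big[Q_i(z',z)+Q_i(z,z')\big]=-\langle\dot z'-\dot z,z'-z\rangle-|x'-x|_L^2.\tag{3}$$
*Consequently, for $t_1\le t_2$ and every equilibrium $z^*$,*
$$|z(t_2)-z^*|^2+2\int_{t_1}^{t_2}|x|_L^2\le|z(t_1)-z^*|^2,\qquad r(t_2)^2+2\int_{t_1}^{t_2}|\dot x|_L^2\le r(t_1)^2.\tag{4}$$

**Proof.** Convexity gives $\ell_i(x_i',\lambda_i)-\ell_i(x_i,\lambda_i)\ge-\langle q_i,x_i'-x_i\rangle$. Also,
$$\ell_i(x_i',\lambda_i')-\ell_i(x_i',\lambda_i)=\langle g_i(x_i'),\lambda_i'-\lambda_i\rangle\ge\langle\dot\lambda_i',\lambda_i'-\lambda_i\rangle,$$
because $\dot\lambda'_{ij}$ differs from $g_{ij}(x_i')$ only when $\lambda_{ij}'=0$ and $g_{ij}(x_i')<0$. Adding the two inequalities gives $Q_i\ge0$. Identity (3) follows by substitution, using $\dot v=Lx$ and $L=L^T$.

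For the first inequality in (4), integrate (3) with $z'=z^*$. For the second, integrate it with $z'=z(t+h)$, divide by $h^2$, and let $h\downarrow0$. □

## 3. Lower bounds

Take $u$ and $k$ from Lemma 2.1 and put $K=\operatorname{diag}(k)$. For $\varepsilon>0$ and $\delta\ge0$, consider the scalar problem
$$f_i(y)=-\frac{\varepsilon k_i}{\sqrt N}\,y+\frac\delta2y^2,\qquad g_i(y)=\varepsilon\sqrt{k_i}\,y.\tag{5}$$
Agents with $k_i=0$ have no constraint, and for them we set $\lambda_i\equiv0$. In particular, Assumption 3 holds. The unique solution is $y=0$, and Slater's condition holds. An equilibrium is $x^*=v^*=0$, $\lambda_i^*=\sqrt{k_i/N}$, and it has $|z^*|=1$.

To treat other communication mechanisms at the same time, allow $Lx+Lv$ in (1) to be replaced by the output $C_0\eta+D_0x$ of a real, finite-dimensional, observable system $\dot\eta=A_0\eta+B_0x$. Let $G(s)$ be its transfer matrix. We call it an *integral consensus protocol* if

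- $G(s)\mathbf 1=0$ and $\mathbf 1^TG(s)=0$;
- the inverse $Y(s)$ of $sG(s)$ on $\mathbf 1^\perp$ exists for small $s\ne0$ and extends analytically to $s=0$.

The first condition says that only differences are used and that the coupling terms sum to zero. The second says that every disagreement direction has integral action. Algorithm (1) has $G(s)=L+L^2/s$, so that $Y(s)=(L^2+sL)^{-1}$ on $\mathbf 1^\perp$.

If $\delta=0$, the closed loop is affine as long as the multipliers of the constrained agents are positive. It has a mode with $x=e^{st}\xi$ whenever $s\neq0$ is small and
$$\big(s^2I+sG(s)+\varepsilon^2K\big)\xi=0.\tag{6}$$

**Lemma 3.1.** *For every integral consensus protocol and all small $\varepsilon>0$, equation (6) has a solution, continuous in $\varepsilon$, with*
$$\xi=\mathbf 1+O(\varepsilon^2),\qquad s=\mathrm i\varepsilon+O(\varepsilon^3),\qquad \operatorname{Re}s=\frac{\varepsilon^4}{2N}u^TY'(0)u+O(\varepsilon^5).$$
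*For algorithm (1), $\operatorname{Re}s=-\varepsilon^4/(2N\kappa)+O(\varepsilon^5)$.*

**Proof.** Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. On that subspace, the inverse of $P(s^2I+sG+\varepsilon^2K)P$ is
$$H(s,\varepsilon)=\big(I+Y(s)(s^2I+\varepsilon^2PKP)\big)^{-1}Y(s),$$
which is analytic near $(0,0)$.

Write $\xi=\mathbf 1+\zeta$ with $\mathbf 1^T\zeta=0$, and $s=\varepsilon\theta$. Since $Pk=-u$, applying $P$ to (6) gives $\zeta=\varepsilon^2Hu$. Applying $\mathbf 1^T$ leaves the equation
$$N(\theta^2+1)=\varepsilon^2u^TH(\varepsilon\theta,\varepsilon)u.$$
By the implicit function theorem it has a solution $\theta=\mathrm i+O(\varepsilon^2)$. Along this solution $H=Y(0)+\mathrm i\varepsilon Y'(0)+O(\varepsilon^2)$, where $Y(0)$ and $Y'(0)$ are real. Taking imaginary parts gives
$$2N\operatorname{Re}\theta\,\operatorname{Im}\theta=\varepsilon^3u^TY'(0)u+O(\varepsilon^4),$$
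which proves the expansion. For (1), $Y'(0)=-L^{-3}$ on $\mathbf 1^\perp$, and $u^TL^{-3}u=w^TL^3w/\kappa^2=1/\kappa$. □

Thus an oscillation of frequency $\varepsilon$ survives for a time of order $\varepsilon^{-4}$.

**Theorem 3.2.** *Suppose Assumptions 1 and 3 hold. For every large $T$ there is $\varepsilon>0$ with the following property. For each $\delta\in[0,\varepsilon^5]$, the trajectory of (1) for problem (5) with $z(0)=0$ is normalized, and as $T\to\infty$,*
$$\operatorname{viol}(x(T))=(1+o(1))\Big(\frac{N\kappa}{2eT}\Big)^{1/4},\qquad |x(T)-x^*|\to e^{-1/4}.$$

**Proof.** Let $\varepsilon_0=(N\kappa/(2T))^{1/4}$. As $\varepsilon$ runs over $[\varepsilon_0,\varepsilon_0+\varepsilon_0^2]$, the phase $T\operatorname{Im}s$ changes by $T(\varepsilon_0^2+O(\varepsilon_0^3))$, which tends to infinity. Choose $\varepsilon$ in this interval with $\sin(T\operatorname{Im}s)=1$. By Lemma 3.1, $T\operatorname{Re}s\to-1/4$.

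Define
$$Z=\frac1{\sqrt N}\Big(\xi,\ \frac{L\xi}{s},\ \frac{\varepsilon K^{1/2}\xi}{s}\Big),\qquad \hat z(t)=z^*+(1-\varepsilon)\operatorname{Im}(e^{st}Z).$$
The $\lambda_i$-entry of $Z$ has modulus $\lambda_i^*(1+O(\varepsilon^2))$, and $\operatorname{Re}s<0$. So the multipliers of the constrained agents stay positive along $\hat z$. Hence $\hat z$ solves (1) with $\delta=0$. Moreover $\operatorname{Im}Z=-z^*+O(\varepsilon)$, so
$$\hat z(0)=O(\varepsilon),\qquad \hat x(T)=e^{-1/4}\mathbf 1/\sqrt N+o(1).$$

The trajectory $z$ from the origin is normalized, because $|z^*|=1$ and $r(0)=\varepsilon|k|/\sqrt N$. It solves the system with $\delta=0$ under the extra input $-\delta x$, and $|x|\le1$ by (4). By (3), $|z-\hat z|$ grows at rate at most $\delta$. Therefore
$$|z(T)-\hat z(T)|\le O(\varepsilon)+\delta T=O(\varepsilon).$$
It follows that $x(T)=e^{-1/4}\mathbf 1/\sqrt N+o(1)$. Since $\mathbf 1^Tk=N$, we get $\operatorname{viol}(x(T))=(1+o(1))\,\varepsilon e^{-1/4}$. □

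For $\delta>0$, every local Hessian in (5) is positive definite. So the curvature hypothesis of [1] does not improve the uniform rate. The theorem also shows that the distance to the solution has no uniform rate at all.

**Theorem 3.3.** *Fix any integral consensus protocol. There is $c>0$ such that the following holds for every large $T$. For the linear program (5) with $\delta=0$ and $\varepsilon=T^{-1/4}$, some closed-loop trajectory has initial speed and initial distance to equilibrium at most one, and satisfies $\operatorname{viol}(x(T))\ge cT^{-1/4}$.*

**Proof.** The protocol state in the mode of Lemma 3.1 is $\eta_0=(sI-A_0)^{-1}B_0\xi$. The vectors $(sI-A_0)\eta_0=B_0\xi$ and $C_0\eta_0=-(sI+\varepsilon^2K/s+D_0)\xi$ stay bounded as $\varepsilon\to0$. Observability gives $\ker A_0\cap\ker C_0=\{0\}$, so $\eta_0$ stays bounded too.

Thus $Z=(\xi,\eta_0,\varepsilon K^{1/2}\xi/s)$ is bounded, and so is $T|\operatorname{Re}s|$. Consider $z^*+c'\operatorname{Re}(e^{s(t-T)}Z)$ on $[0,T]$, where $z^*=(0,0,\lambda^*)$. For a small $c'>0$ independent of $T$, the multipliers stay positive and the two initial bounds hold. This trajectory has $x(T)=c'\mathbf 1+O(\varepsilon^2)$, so its violation is $(1+o(1))c'\sqrt N\varepsilon$. □

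**Remark 3.4.** Scaling the constraints to have unit normals does not help. In the plane, give each agent with $k_i>0$ the cost $-2b_iy_2$ and the two constraints $\pm a_iy_1+b_iy_2\le0$, where $a_i=\varepsilon\sqrt{k_i/2}$ and $b_i=\sqrt{1-a_i^2}$. Give the other agents zero cost. Consider states with $x_{i2}=v_{i2}=0$ and positive multipliers $1\pm\pi_i/\sqrt2$. On them, (1) is isometric to the scalar linear system above, with $\pi$ in place of $\lambda-\lambda^*$. Starting on the slow mode gives the same asymptotic residual.

**Remark 3.5.** A free agent is necessary. With $k=\mathbf 1$, $\varepsilon=1$ and $\delta=0$ in (5), algorithm (1) has the classical periodic solution $x_i=\sin t/\sqrt N$, $\lambda_i=(1-\cos t)/\sqrt N$, $v=0$. Its residual is identically one.

## 4. The convergence analysis

Fix a normalized trajectory and move its equilibrium $z^*$ to the origin. Add $\langle(Lv^*)_i,x_i\rangle$ and a constant to $\ell_i$, so that $\ell_i(0)=0$. In the new coordinates we still have $q_i=\dot x_i+(Lx)_i+(Lv)_i=-\nabla_{x_i}\ell_i$, and $Q_i$ is unchanged. By (4),
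$$|z|\le1,\qquad r\le1,\qquad \int_0^\infty|x|_L^2\le\tfrac12,\qquad\int_0^\infty|\dot x|_L^2\le\tfrac12 .$$
The inequalities $Q_i(z,0)\ge0$ and $Q_i(0,z)\ge0$ read
$$\langle\dot\lambda_i,\lambda_i\rangle\le\ell_i\le-\langle q_i,x_i\rangle .$$
Put $E_i=\ell_i+\langle(Lv)_i,x_i\rangle$. It follows that
$$|\ell_i|\le1+2\sigma_N,\qquad |E_i|\le1+\sigma_N,\qquad \Big|\sum_iE_i+\tfrac12|x|_L^2\Big|\le1.$$
Since $\dot\ell_i=-\langle q_i,\dot x_i\rangle+|\dot\lambda_i|^2$ almost everywhere, we have
$$|\dot x_i|^2-|\dot\lambda_i|^2=\langle(L^2x)_i,x_i\rangle-\langle(Lx)_i,\dot x_i\rangle-\dot E_i.\tag{7}$$
Summing over $i$ and using $\langle L^2x,x\rangle=|\dot v|^2$ gives, on every interval,
$$\Big|\int\big(r^2-2|\dot x|^2\big)\,dt\Big|\le2.\tag{8}$$

We first obtain the correct order, with a bound valid at all times.

**Proposition 4.1.** *Suppose Assumptions 1–3 hold. Let $j\in F$ and $\kappa_j=(L^3)_{jj}$. Every normalized trajectory satisfies, for all $t>0$,*
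$$r(t)^2\le\sqrt{\frac{32N\kappa_j}{t}}+\frac{N\,(17+18\sigma_N+2\kappa_j+5/\sigma_2)}{t}.\tag{9}$$
*Every trajectory converges to an equilibrium.*

**Proof.** By the Cauchy–Schwarz inequality and the definitions of $\sigma_2$ and $\sigma_N$,
$$|(L^2x)_j|\le\sqrt{\kappa_j}\,|x|_L,\qquad |(Lx)_j|^2\le\sigma_N|x|_L^2,\qquad |x_j-\bar x|\le|x|_L/\sqrt{\sigma_2}.$$
Also $|\bar x|\le N^{-1/2}$. Agent $j$ has no multiplier. Integrating (7), and bounding $|\langle(Lx)_j,\dot x_j\rangle|$ by $\frac12|(Lx)_j|^2+\frac12|\dot x_j|^2$, we get
$$\frac12\int_0^t|\dot x_j|^2\le\sqrt{\frac{\kappa_jt}{2N}}+\frac12\sqrt{\frac{\kappa_j}{\sigma_2}}+\frac{\sigma_N}4+2+2\sigma_N.$$
Next, $|\dot x|^2\le2N|\dot x_j|^2+(2N+1)|\dot x|_L^2/\sigma_2$. Since $r$ is nonincreasing, (8) gives
$$t\,r(t)^2\le4N\int_0^t|\dot x_j|^2+\frac{2N+1}{\sigma_2}+2.$$
Combining these bounds with $2\sqrt{\kappa_j/\sigma_2}\le\kappa_j+1/\sigma_2$ proves (9).

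By scaling, $r\to0$ along every trajectory. The graph of a maximal monotone operator is closed, so any cluster point is an equilibrium. By (4), the trajectory converges to it. □

To find the exact constant, take a sequence of normalized trajectories, possibly of different problems and dimensions, together with horizons $T\to\infty$. We suppress the index of the sequence. For $0<\alpha\le1$, write
$$a(\alpha)=\lim|z(\alpha T)|^2,\qquad b(\alpha)=\lim\sqrt T\,r(\alpha T)^2$$
when the limits exist. Both sequences are bounded, the second by (9).

**Lemma 4.2.** *Suppose these limits exist at $\alpha$ and $\beta$, where $0<\alpha<\beta\le1$. There is a finite nonnegative measure $M$ on $\mathbf R$ whose moments $M_l=\int\omega^{2l}dM$ satisfy $M_0\le a(\alpha)$, $M_1\ge b(\beta)$, and*
$$a(\alpha)-a(\beta)\ge\frac{\beta-\alpha}{N\kappa}M_2,\qquad b(\alpha)-b(\beta)\ge\frac{\beta-\alpha}{N\kappa}M_3.\tag{10}$$

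**Proof.** Put $\varepsilon=T^{-1/4}$, and let $\operatorname{Av}$ denote the average over $t\in[\alpha T,\beta T]$. We use time shifts $h=\tau/\varepsilon$ with $\tau$ in a bounded set, and write $\Delta_h\phi(t)=\phi(t+h)-\phi(t)$. Constants in $O(\cdot)$ depend only on $L$, $\alpha$, $\beta$ and the bound on $\tau$.

*Step 1: spectral measures.* On $[\alpha T/2,2T]$, (9) and (4) give $r=O(\varepsilon)$ and $\int|\dot x|_L^2=O(\varepsilon^2)$. So on this interval $x_i-\bar x$ has root mean square $O(\varepsilon^2)$, and its derivative has root mean square $O(\varepsilon^3)$.

Consider the signals
$$\bar x,\qquad\lambda_i,\qquad p_i=\varepsilon^{-2}(L^2x)_i=\varepsilon^{-2}(L\dot v)_i\qquad(1\le i\le N),$$
padded with zeros to a common dimension. On $[\alpha T/2,2T]$, each has supremum $O(1/\varepsilon)$ and root mean square $O(1)$, and its derivative has root mean square $O(\varepsilon)$.

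For two signals $\phi,\psi$, the functions $\tau\mapsto\operatorname{Av}\langle\phi(t+\tau/\varepsilon),\psi(t)\rangle$ are therefore uniformly bounded and uniformly Lipschitz on bounded sets. Along a subsequence they converge locally uniformly to functions $R_{\phi\psi}$.

Shifting the window by $O(1/\varepsilon)$ changes the average of a product of two signals by $O(\varepsilon^{-3}/T)=O(\varepsilon)$. Thus $R_{\phi\psi}(\tau-\tau')$ is the limit of $\operatorname{Av}\langle\phi(t+\tau/\varepsilon),\psi(t+\tau'/\varepsilon)\rangle$. Hence the matrix function $(R_{\phi\psi})$ is positive definite, being a limit of Gram kernels.

By the Bochner–Cramér theorem [18], a continuous positive definite matrix function is the Fourier transform of a finite measure with positive semidefinite matrix values. So
$$R_{\phi\psi}(\tau)=\int e^{\mathrm i\omega\tau}d\mu_{\phi\psi}(\omega).$$
Write $\mu=\mu_{\bar x\bar x}$ and $\nu_i=\mu_{\lambda_i\lambda_i}$. These measures are nonnegative, and $\nu_i=0$ for $i\in F$.

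*Step 2: an identity for each agent.* We claim that
$$\mu_{\bar xp_i}=\omega^2(\mu-\nu_i).\tag{11}$$
Apply (3) to $z(t+h)$ and $z(t)$. Its right-hand side is at most $-\frac12\frac d{dt}|\Delta_hz|^2$, whose average is $O(\varepsilon^4)$. All terms on its left-hand side are nonnegative. Hence, for each $i$,
$$\operatorname{Av}Q_i(z(t+h),z(t))=O(\varepsilon^4).\tag{12}$$
Define
$$S_i(h)=\tfrac12\operatorname{Av}\big(|\Delta_hx_i|^2-|\Delta_h\lambda_i|^2\big),\qquad U_i(h)=\operatorname{Av}\langle(Lv)_i(t),\Delta_hx_i\rangle .$$
We estimate the terms of (12) as follows.

- Since $\ell_i$ is bounded, $\operatorname{Av}\Delta_h\ell_i=O(\varepsilon^3)$.
- By Step 1, $\operatorname{Av}\langle(Lx)_i,\Delta_hx_i\rangle=O(\varepsilon^2)$.
- Replacing $\langle\dot x_i(t),\Delta_hx_i\rangle$ by $\langle\dot x_i(t+h),\Delta_hx_i\rangle$ adds $\frac12\frac d{dt}|\Delta_hx_i|^2$, whose average is $O(\varepsilon^4)$.

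So (12) becomes $S_i'(h)+U_i(h)=O(\varepsilon^2)$. Integration by parts in $t$ gives
$$U_i'(h)=\operatorname{Av}\langle(Lv)_i(t),\dot x_i(t+h)\rangle=-\varepsilon^2\operatorname{Av}\langle x_i(t+h),p_i(t)\rangle+O(\varepsilon^4).$$
Since $S_i(0)=U_i(0)=0$, integrating twice yields
$$S_i(\tau/\varepsilon)=\int_0^\tau(\tau-\tau')\operatorname{Av}\langle x_i(t+\tau'/\varepsilon),p_i(t)\rangle\,d\tau'+O(\varepsilon).$$
By Step 1 we may replace $x_i$ by $\bar x$ and pass to the limit:
$$\int(1-e^{\mathrm i\omega\tau})\,d(\mu-\nu_i)=\int_0^\tau(\tau-\tau')R_{\bar xp_i}(\tau')\,d\tau'\qquad(\tau\in\mathbf R).$$
Differentiate twice in the sense of tempered distributions. Uniqueness of the Fourier transform gives (11).

*Step 3: the moments $M_0$ and $M_1$.* Let $M$ be the restriction of $2N\mu$ to $\{\omega\ne0\}$. Since $\sum_ip_i=0$, (11) shows that $\sum_i\nu_i=N\mu$ on this set. Therefore
$$M_0\le N\mu(\mathbf R)+\sum_i\nu_i(\mathbf R)=\lim\operatorname{Av}\big(N|\bar x|^2+|\lambda|^2\big)\le a(\alpha).$$
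For $j\in F$, averaging (7) gives $\varepsilon^{-2}\operatorname{Av}|\dot x_j|^2=\operatorname{Av}\langle x_j,p_j\rangle+O(\varepsilon)$. By (11), this tends to $\int\omega^2d\mu$. By Step 1, the same limit holds for every $\dot x_i$. Then (8) gives $\varepsilon^{-2}\operatorname{Av}r^2\to M_1$. As $r$ is nonincreasing, $M_1\ge b(\beta)$.

*Step 4: dissipation.* Let $w$ solve (2), and put $p=\sum_iw_ip_i$. For every $i$, either $\nu_i=0$ or $w_i\le0$. So (11) gives
$$\mu_{\bar xp}=\omega^2\Big(\mu-\sum_iw_i\nu_i\Big)\ge\omega^2\mu.$$
The matrix measure of $(\bar x,p)$ has a positive semidefinite density with respect to its trace. Testing this density on the vector $(\omega^2,-1)$ yields
$$\mu_{pp}\ge2\omega^2\mu_{\bar xp}-\omega^4\mu\ge\omega^4\mu.\tag{13}$$
The Cauchy–Schwarz inequality for the form $\langle\cdot,L\,\cdot\rangle$ gives $|p|^2\le\kappa T|x|_L^2$ and $|\dot p|^2\le\kappa T|\dot x|_L^2$. By (13) and (4),
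$$\frac{M_2}{2N}\le\lim\operatorname{Av}|p|^2\le\frac{\kappa\,(a(\alpha)-a(\beta))}{2(\beta-\alpha)}.$$
This is the first inequality in (10).

For $h>0$ we have $\operatorname{Av}|\Delta_hp|^2\le h^2\operatorname{Av}|\dot p|^2+O(\varepsilon)$, where the error accounts for $t\in[\beta T-h,\beta T]$. Passing to the limit and using (4), we get
$$\int\frac{2(1-\cos\omega\tau)}{\tau^2}\,d\mu_{pp}\le\frac{\kappa\,(b(\alpha)-b(\beta))}{2(\beta-\alpha)}.$$
Let $\tau\downarrow0$. Fatou's lemma and (13) give the second inequality in (10). □

We can now prove the main result.

**Theorem 4.3.** *Under Assumptions 1–3,*
$$\lim_{t\to\infty}t\,\Phi(t)^4=\frac{N\kappa}{2e}.$$

**Proof.** Since $r\ge\operatorname{viol}$, Theorem 3.2 shows that the lower limit is at least $N\kappa/(2e)$.

Let $B=\limsup\sqrt t\,\Phi(t)^2$. It is positive, and it is finite by (9). Choose normalized trajectories and horizons with $\sqrt T\,r(T)^2\to B$. Fix an integer $n\ge3$. Along a subsequence, $a_l=a(l/n)$ and $b_l=b(l/n)$ exist for $l=1,\dots,n$. They satisfy $a_l\le1$ and $b_l\ge b_n=B$.

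Apply Lemma 4.2 on $[l/n,(l+1)/n]$ for $1\le l<n$. Since $M_1>0$, we have $a_l\ge M_0>0$. Hölder's inequality gives
$$M_2\ge\frac{M_1^2}{M_0}\ge\frac{b_{l+1}^2}{a_l},\qquad M_3\ge\frac{M_1^3}{M_0^2}\ge\frac{b_{l+1}^3}{a_l^2}.$$
Put $\theta_l=b_{l+1}^2/(nN\kappa a_l^2)$. Then (10) implies
$$a_{l+1}\le(1-\theta_l)a_l\le\frac{a_l}{1+\theta_l},\qquad b_l\ge(1+\theta_l)b_{l+1}.$$
Choose $l$ so that $\theta=\theta_l$ is smallest. Iterating the first inequality forward and the second backward gives
$$a_l\le(1+\theta)^{1-l},\qquad b_{l+1}\ge B(1+\theta)^{n-l-1}.$$
Substituting these bounds into the definition of $\theta_l$, we obtain
$$B^2\le nN\kappa\,\frac{\theta}{(1+\theta)^{2n-4}}\le\frac{nN\kappa}{e\,(2n-5)}.$$
The last step uses $\max_{\theta\ge0}\theta(1+\theta)^{-q}=(1-1/q)^q/(q-1)$ for $q>1$. Letting $n\to\infty$ gives $B^2\le N\kappa/(2e)$. □

**Example 4.4.** On a ring of $N\ge4$ agents with one free agent, Lemma 2.1 gives $\kappa=20$. The time needed to guarantee residual $\rho$ is therefore asymptotic to $10N/(e\rho^4)$ as $\rho\to0$. The network in [1, Example 4.5] is such a ring with $N=5$. The worst case over all problems on that network is $\Phi(t)\sim(50/(et))^{1/4}\approx2.07\,t^{-1/4}$.

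## 5. Application to load sharing

### 5.1. Problem statement

Consider a connected grid with $N\ge3$ buses and $m$ lines, incidence matrix $D$ and loads $d_i$. Formulation (14) of [1] takes the line flows $y\in\mathbf R^m$ as the common variable. Bus $i$ has the cost $f_i(y)=c_i(d_i+(Dy)_i)$. Its constraints are finite upper and lower bounds on its generation $d_i+(Dy)_i$ and on the flows of its own lines.

Each local Hessian has rank at most one, so Theorem 4.4 of [1] does not cover this formulation. The load sharing result of [1] uses a different, reduced algorithm and requires $c_i''>0$ at every bus. No bus is free here, but every line is absent from the data of some bus, and this is enough.

### 5.2. Convergence rate

**Corollary 5.1.** *Suppose Assumption 1 holds, the load sharing problem is feasible, and the $c_i$ are convex and twice continuously differentiable. Then every trajectory of (1) for this problem converges to an equilibrium. Normalized trajectories satisfy (9) with $\kappa_j$ replaced by $\max_i(L^3)_{ii}$.*

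**Proof.** The constraints are affine and the feasible set is compact, so Assumption 2 holds. For each line $l$, choose a bus $j(l)$ that is not one of its ends. For a stacked vector $x$, let $x_\circ\in\mathbf R^m$ have the entries $x_{j(l),l}$.

The data of bus $j(l)$ do not involve $y_l$, so $\dot x_\circ=-(Lx)_\circ-(Lv)_\circ$. Hence (7) holds with the subscript $\circ$, with no multiplier term and with $E_\circ=\langle(Lv)_\circ,x_\circ\rangle$. The estimates for the subscript $j$ in the proof of Proposition 4.1 hold for $\circ$, by applying them to each coordinate and summing squares. The rest of that proof is unchanged. □

The corollary allows linear costs and meshed grids. We do not claim that its rate is sharp for a fixed grid.

### 5.3. Example

The slow mode of Section 3 has a simple meaning when a line carries only part of a transfer. Two areas with linear costs communicate over a unit edge and choose a profitable transfer $y$. Area 1 has no constraint. Area 2 monitors a line that carries a fraction $\gamma$ of the transfer. Measuring $y$ from the point where this line saturates, its constraint is $\gamma y\le0$.

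Near equilibrium, this is the linear system of Section 3 with $N=2$, $k=(0,2)$, $\kappa=4$ and $\varepsilon=\gamma/\sqrt2$. The determinant of the matrix in (6) vanishes when
$$s^2(s^2+2s+4)+\gamma^2(s^2+s+2)=0.$$
By Lemma 3.1, the slow roots have real part $-\gamma^4/64+O(\gamma^5)$. For $\gamma=0.1$, the leading terms give an overload that returns about every $89$ time units and decays with a time constant of about $6.4\times10^5$.

## 6. Conclusions

For the algorithm of [1], one unconstrained agent can replace strict convexity. The resulting worst-case residual is asymptotically $(N\kappa/(2et))^{1/4}$ on every connected undirected graph. Scalar linear programs are asymptotically as hard as nonlinear problems of any dimension. No fixed integral consensus protocol improves the exponent, so a better uniform rate requires changing the local multiplier dynamics or leaving this class of protocols.

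Two questions remain open: the slowest decay that a single finite-dimensional problem can exhibit, and the best rate achievable with time-varying gains.

## References

[1] P. Yi, Y. Hong, F. Liu, Distributed gradient algorithm for constrained optimization with application to load sharing in power systems, Systems Control Lett. 83 (2015) 45–52.

[2] K. Arrow, L. Hurwicz, H. Uzawa, Studies in Linear and Non-linear Programming, Stanford University Press, 1958.

[3] J. Wang, N. Elia, Control approach to distributed optimization, in: Proc. Allerton Conference, 2010, pp. 557–561.

[4] D. Feijer, F. Paganini, Stability of primal–dual gradient dynamics and applications to network optimization, Automatica 46 (2010) 1974–1981.

[5] A. Cherukuri, E. Mallada, J. Cortés, Asymptotic convergence of constrained primal–dual dynamics, Systems Control Lett. 87 (2016) 10–15.

[6] G. Qu, N. Li, On the exponential stability of primal-dual gradient dynamics, arXiv:1803.01825.

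[7] Y. Tang, G. Qu, N. Li, Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization, arXiv:1903.09580.

[8] S. Liang, L.Y. Wang, G. Yin, Exponential convergence of distributed primal–dual convex optimization algorithm without strong convexity, Automatica 105 (2019) 298–306.

[9] X. Ren, M. Bin, I. Notarnicola, T. Parisini, An exponentially stable discrete-time primal-dual algorithm for distributed constrained optimization, arXiv:2503.06662.

[10] A. Nedić, A. Ozdaglar, Subgradient methods for saddle-point problems, J. Optim. Theory Appl. 142 (2009) 205–228.

[11] T. Holding, I. Lestas, Stability and instability in saddle point dynamics, Parts I and II, arXiv:1707.07349 and arXiv:1707.07351.

[12] S. Yamashita, T. Hatanaka, J. Yamauchi, M. Fujita, Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions, arXiv:1811.08640.

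[13] P. You, Y. Liu, E. Mallada, A function-centric analysis of saddle flow dynamics: stability and algorithm design, arXiv:2409.05290.

[14] G. Gu, J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495.

[15] C. Batty, R. Chill, Y. Tomilov, Fine scales of decay of operator semigroups, J. Eur. Math. Soc. 18 (2016) 853–929.

[16] P. Gérard, Microlocal defect measures, Comm. Partial Differential Equations 16 (1991) 1761–1794.

[17] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[18] H. Cramér, On the theory of stationary random processes, Ann. of Math. 41 (1940) 215–230.
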